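\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem*{restated}{Proposition~\ref{thm:replace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alg}{\mathcal{G}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{One Coefficient Suffices:\\
A Short Proof of Multilinear Expressivity in Geometric Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Haan, Cohen and Brehmer showed that sums, geometric products, grade
projections and constants generate all multilinear maps on a geometric algebra
exactly when its metric is non-degenerate, and that the join repairs the
projective case. Their proof treats these three claims by separate arguments.
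We derive all of them from one linear functional, the pseudoscalar coefficient.
A single formula, valid for every metric, builds all multilinear maps from this
functional. The functional itself can be written down at once from a
non-degenerate metric or from the join, and without either it is a
counterexample. The proof needs no inner product of multivectors, no reversal
and no wedge product. It also shows that the join works in every signature and
makes grade projections unnecessary.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A network can only learn what its layers can compute. In architectures such as
the Geometric Algebra Transformer \citep{gatr}, the features are elements of a
geometric (or Clifford) algebra and the layers are assembled from the operations
of that algebra. It therefore matters which maps these operations generate.

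For multilinear maps without a symmetry constraint, the answer is due to
\citet[Proposition~1]{dehaan}. In a non-degenerate algebra, the basic operations
generate everything. In a degenerate algebra they do not, but in the projective
algebras one further operation, the join, is enough. The published proof has
three parts: an expansion in an orthogonal basis for the first claim, an
informal argument about null vectors for the second, and another expansion,
based on the wedge product and the join, for the third.

In this paper, we show that the three claims are statements about one map: the
functional $\tau$ that reads off the pseudoscalar coefficient of a multivector.
We start from the device that \citet{dehaan} use in the projective case, which
is to move a coordinate into the pseudoscalar by multiplying with a
complementary basis element. This can be done with the geometric product itself,
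and the result does not depend on the metric. The separate treatment of
non-degenerate algebras thus disappears, and it only remains to decide when
$\tau$ is available.

The resulting proof uses nothing beyond the multiplication table and the
definition of the join. It gives a stronger statement at no extra cost, and it
leads to an exact description of the operations that could replace the join.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GEOMETRIC ALGEBRAS}
\label{sec:algebras}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Geometric product}
Let $d=p+q+r$ and $D=\{1,\dots,d\}$. The real associative algebra
$\alg=\alg(p,q,r)$ is generated by pairwise anticommuting elements $e_i$,
$i\in D$, of which $p$ square to $1$, $q$ square to $-1$ and $r$ square to $0$.
We call an index $i$ \emph{null} if $e_i^2=0$. For $I\subseteq D$, the
\emph{blade} $e_I$ is the product of the $e_i$, $i\in I$, in increasing order.
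The blades form a basis, so a multivector has coordinates $x=\sum_I x_Ie_I$.
Real numbers are identified with multiples of $e_\emptyset=1$. Sorting the
factors of a product of two blades gives
\begin{equation}
  e_Je_K=\pm\Big(\prod_{i\in J\cap K}e_i^2\Big)\,e_{J\sd K},
  \label{eq:table}
\end{equation}
where $\sd$ is the symmetric difference. The grade projections are
$\langle x\rangle_k=\sum_{|I|=k}x_Ie_I$. We write $I^c=D\setminus I$, and denote
the pseudoscalar and its coefficient by
\[
  \omega=e_D,\qquad \tau(x)=x_D .
\]

\paragraph{Join}
The join is a bilinear operation with $e_J\vee e_K=\pm e_{J\cap K}$ if
$J\cup K=D$ and $e_J\vee e_K=0$ otherwise \citep{pga-tour}. It is normalized by
$\omega\vee1=1$, and the other signs will play no role. This definition makes
sense in every signature.

\paragraph{Constructible maps}
The \emph{basic operations} are addition, the geometric product and the grade
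projections. A map $\alg^l\to\alg$ is \emph{constructible} from a set of
operations if it is given by a finite expression in these operations, the inputs
$x^1,\dots,x^l$ and constant multivectors. An input may occur any number of
times, and subexpressions need not be multilinear.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MULTILINEAR EXPRESSIVITY}
\label{sec:theory}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We first state and prove the result of \citet{dehaan}, and then record what else
the proof yields.

\subsection{Reduction to the pseudoscalar coefficient}

\begin{prop}
\label{thm:main}
Fix $l\ge1$ and let $\alg=\alg(p,q,r)$.
\begin{enumerate}
  \item[(1)] All multilinear maps $\alg^l\to\alg$ are constructible from the
  basic operations if and only if $r=0$.
  \item[(2)] In every signature, and in particular in $\alg(p,0,1)$, all
  multilinear maps $\alg^l\to\alg$ are constructible from the basic operations
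  and the join.
\end{enumerate}
\end{prop}

\begin{proof}
By Eq.~\eqref{eq:table}, the product $e_Je_{I^c}$ is $\pm\omega$ if $J=I$, and
is a multiple of some other blade if $J\ne I$. Hence
\begin{equation}
  x_I=\pm\,\tau(x\,e_{I^c}),
  \label{eq:coordinate}
\end{equation}
with a sign that depends only on $I$. Every multilinear map $\phi$ therefore has
the expansion
\[
  \phi(x^1,\dots,x^l)=\sum_{I_1,\dots,I_l}\pm\,\phi(e_{I_1},\dots,e_{I_l})\;
  \tau(x^1e_{I_1^c})\cdots\tau(x^le_{I_l^c}),
\]
and is constructible as soon as $\tau$ is. With the join, we have
$\tau(x)=x\vee1$. If $r=0$, then $\omega^2=\pm1$ and we have
$\tau(x)=\omega^{-1}\langle x\rangle_d$. This proves (2) and the ``if'' part
of~(1).

Now let $r>0$. Let $N$ be the span of the blades that contain a null index, and
write $x\equiv y$ for $x-y\in N$. The space $N$ is closed under grade
projections. It is also a two-sided ideal, because in Eq.~\eqref{eq:table} a
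null index of either factor survives or makes the product zero. So each basic
operation takes congruent inputs to congruent outputs, and by induction so does
every expression. But $\omega\equiv0$, while
$\tau(\omega)=1\not\equiv0=\tau(0)$. Thus the multilinear map
$\tau(x^1)\cdots\tau(x^l)$ is not constructible from the basic operations.
\end{proof}

\subsection{Smaller sets of operations}
The construction uses few of the operations that it is allowed, and it is not
limited to multilinear maps. Call a map $\alg^l\to\alg$ \emph{polynomial} if its
coordinates are real polynomials in the coordinates of the inputs.

\begin{corollary}
\label{thm:polynomial}
In every signature, the maps constructible from addition, the geometric product
and $x\mapsto x\vee1$ are exactly the polynomial maps. If $r=0$, the same holds
with $x\mapsto\langle x\rangle_d$ in place of $x\mapsto x\vee1$.
\end{corollary}

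\begin{proof}
In both cases $\tau$ is constructible, so Eq.~\eqref{eq:coordinate} constructs
every coordinate of every input. A polynomial map is a sum of products of such
coordinates and constant multivectors. Conversely, the listed operations are
linear or bilinear, so their compositions are polynomial.
\end{proof}

\subsection{Alternatives to the join}
When there is a single null index, as in the projective algebras, congruence
modulo $N$ is the only obstacle to expressivity. We say that an operation
\emph{respects $N$} if it takes congruent inputs to congruent outputs.

\begin{prop}
\label{thm:replace}
Let $r=1$ and $l\ge1$, and let $\mu:\alg^m\to\alg$ be multilinear. All
multilinear maps $\alg^l\to\alg$ are constructible from the basic operations and
$\mu$ if and only if $\mu$ does not respect $N$.
\end{prop}

The idea is that such a $\mu$ can erase the null index from some blade, while
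the geometric product can insert and remove all other indices. Together they
turn $\omega$ into $1$, which gives $\tau$. The full proof is in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{RELATED WORK}
\label{sec:related}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Expressivity of geometric algebra networks}
The closest work, and the only earlier proof of the whole statement known to us,
is \citet[Appendix~A]{dehaan}, where part (2) is stated for $\alg(p,0,1)$. For
$r=0$, they extract a coordinate as
$\langle x\,\widetilde{e_I}\rangle_0/\langle e_I,e_I\rangle$, which uses the
reversal and the orthogonality and norms of the blades. For $\alg(p,0,1)$, they
extract it as $\pm\langle(x\wedge e_{I^c})\vee1\rangle_0$. The idea of passing
through the pseudoscalar and joining with $1$ is theirs. Our
Eq.~\eqref{eq:coordinate} removes the wedge product and the projection from the
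second formula, and then serves in place of both.

That information stored in null components cannot reach the scalars was observed
for the projective algebra by \citet[Appendix~A.3]{gatr}, who argue with norms
and credit the observation to the guided tour of \citet{pga-tour}. Earlier,
\citet{buchholz} pointed out that degenerate algebras can obstruct universal
approximation by Clifford perceptrons. \citet{csnn} show that sums of maps
$x\mapsto axb$ form a subspace of only half the dimension of the space of linear
maps on $\alg(3,0,0)$, which explains the role of the one grade projection in
Corollary~\ref{thm:polynomial}. For a survey of these architectures, see
\citet{survey}.

\paragraph{Structure of Clifford algebras}
The algebraic ingredients of our proof are classical. On the exterior algebra,
$\tau$ is the integral of \citet{berezin}. Equation~\eqref{eq:coordinate} says
that the pairing $\tau(xy)$ is non-degenerate, so that $\alg$ is a Frobenius
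algebra; \citet{heye} prove this property for a wider class of algebras.
Multiplication by a complementary blade also appears in the projection operators
of \citet{roepstorff} for non-degenerate complex Clifford algebras. The ideal
generated by a null generator, and the quotient by it, are studied by
\citet{bamberg}. That expressions with constants preserve congruences is a
standard principle of universal algebra \citep{burris}. Our contribution is to
reduce all three expressivity claims to the constructibility of $\tau$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Given addition, the geometric product and constants, a geometric algebra can
express every multilinear map precisely when it can express the pseudoscalar
coefficient. A non-degenerate metric provides this coefficient through division
by $\omega$, and the join provides it directly. In a degenerate algebra without
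the join, the scalar part of an expression cannot tell $\omega$ from $0$. The
proof of \citet{dehaan} was already elementary; Table~\ref{tbl:comparison} lists
what the present one saves. Our constructions use arbitrary constants, as theirs
do, and we make no claim about their separate conjecture on equivariant maps,
which allows only invariant constants.

\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{lll}
    \toprule
    & \citet{dehaan} & This paper\\
    \midrule
    Coordinate formulas to verify & two & one\\
    Reversal, inner product, blade norms & used & not used\\
    Wedge product & used & not used\\
    Impossibility for $r>0$ & argued informally & proved for all expressions\\
    \midrule
    Grade projections in part (2) & used & not used\\
    Signatures in part (2) & $(p,0,1)$ & all $(p,q,r)$\\
    \bottomrule
  \end{tabular}
  \caption{The two proofs of Proposition~\ref{thm:main}, compared by their
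  ingredients (top) and by the strength of the conclusion (bottom).}
  \label{tbl:comparison}
\end{table}

\begin{thebibliography}{11}

\bibitem[Bamberg and Saunders(2024)]{bamberg}
John Bamberg and Jeff Saunders.
\newblock Exploiting degeneracy in projective geometric algebra.
\newblock \emph{arXiv:2408.13441}, 2024.

\bibitem[Berezin(1966)]{berezin}
Felix~A. Berezin.
\newblock \emph{The Method of Second Quantization}.
\newblock Academic Press, 1966.

\bibitem[Brehmer et~al.(2023)]{gatr}
Johann Brehmer, Pim de~Haan, S{\"o}nke Behrends, and Taco Cohen.
\newblock Geometric Algebra Transformer.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.
\newblock arXiv:2305.18415.

\bibitem[Buchholz and Sommer(2001)]{buchholz}
Sven Buchholz and Gerald Sommer.
\newblock Clifford algebra multilayer perceptrons.
\newblock In \emph{Geometric Computing with Clifford Algebras}. Springer, 2001.

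\bibitem[Burris and Sankappanavar(1981)]{burris}
Stanley Burris and H.~P. Sankappanavar.
\newblock \emph{A Course in Universal Algebra}.
\newblock Springer, 1981.

\bibitem[de~Haan et~al.(2024)]{dehaan}
Pim de~Haan, Taco Cohen, and Johann Brehmer.
\newblock Euclidean, projective, conformal: Choosing a geometric algebra for
  equivariant transformers.
\newblock In \emph{International Conference on Artificial Intelligence and
  Statistics}, 2024.
\newblock arXiv:2311.04744.

\bibitem[Dorst and De~Keninck(n.d.)]{pga-tour}
Leo Dorst and Steven De~Keninck.
\newblock A guided tour to the plane-based geometric algebra {PGA}.
\newblock \url{https://bivector.net/PGA4CS.pdf}.

\bibitem[He and Ye(2019)]{heye}
Ji-Wei He and Yu~Ye.
\newblock Clifford deformations of {K}oszul {F}robenius algebras and
  noncommutative quadrics.
\newblock \emph{arXiv:1905.04699}, 2019.

\bibitem[Kamiya and Nicholls(2026)]{csnn}
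Kotaro Kamiya and Joel Nicholls.
\newblock Clifford sheaf neural networks.
\newblock \emph{arXiv:2610.01322}, 2026.

\bibitem[Roepstorff and Vehns(1999)]{roepstorff}
G.~Roepstorff and Ch.~Vehns.
\newblock An introduction to {C}lifford supermodules.
\newblock \emph{arXiv:math-ph/9908029}, 1999.

\bibitem[Zhong et~al.(2026)]{survey}
Tao Zhong, Kaison Fong, Keqin Wang, and Christine Allen-Blanchette.
\newblock Geometric algebra for neural networks: A survey.
\newblock \emph{arXiv:2610.30121}, 2026.

\end{thebibliography}

\appendix
\section*{APPENDIX}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{REPLACING THE JOIN}
\label{app:replace}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
This appendix is not needed for Proposition~\ref{thm:main}.

\begin{restated}
Let $r=1$ and $l\ge1$, and let $\mu:\alg^m\to\alg$ be multilinear. All
multilinear maps $\alg^l\to\alg$ are constructible from the basic operations and
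$\mu$ if and only if $\mu$ does not respect $N$.
\end{restated}

\begin{proof}
\emph{``$\Rightarrow$'':}
If $\mu$ respects $N$, then so does every expression in $\mu$ and the basic
operations. As in the proof of Proposition~\ref{thm:main}, this excludes the map
$\tau(x^1)\cdots\tau(x^l)$.

\emph{``$\Leftarrow$'':}
Take two congruent input tuples on which $\mu$ has incongruent values, and pass
from one to the other by changing one argument at a time. At some step the
congruence class of the value changes. Holding the other arguments constant at
that step gives a constructible linear map $L:\alg\to\alg$ with
$L(N)\not\subseteq N$. Hence there are blades $e_J\in N$ and $e_K\notin N$ such
that the coefficient $c$ of $e_K$ in $L(e_J)$ is nonzero.

The only null index lies in $J$ and not in $K$, so Eq.~\eqref{eq:table} gives
$\omega e_{J^c}=\pm e_J$ and $e_K^2=\pm1$. It also gives
$\langle e_Me_K\rangle_0=0$ for $M\ne K$. Since
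$\langle x\rangle_d=\tau(x)\,\omega$, we obtain
\[
  \big\langle L\big(\langle x\rangle_d\,e_{J^c}\big)\,e_K\big\rangle_0
  =\pm\,\tau(x)\,\big\langle L(e_J)\,e_K\big\rangle_0
  =\pm\,c\,\tau(x),
\]
with signs independent of $x$. Multiplying by the constant $\pm1/c$ constructs
$\tau$, and the expansion in the proof of Proposition~\ref{thm:main} then
constructs every multilinear map.
\end{proof}

\end{document}
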